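# How Strong Can the Kernel Matrix of Online Sliced Inverse Regression Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online sliced inverse regression fixes its slices in advance and uses the kernel matrix $D=H^{-1}\sum_h\mathbf d_h\mathbf d_h^T$, where $\mathbf d_h$ is the covariance between the covariates and the indicator of slice $h$. We determine how much signal this matrix can carry in $d$ directions at once. For standard Gaussian covariates, any response, and any number of slices of any sizes, the geometric mean of the $d$ leading eigenvalues of $HD$ is at most $m_{d+1}^2/d^2$. Here $m_n$ is the expected maximum of $n$ independent standard normal variables. The bound is exact for every $d$, also for the $d$th eigenvalue alone, and only regular simplex partitions attain it. It extends to elliptical covariates, and it is the determinant counterpart of the Gaussian propeller inequality. For large $d$ we also prove that no $d$-dimensional orthogonal projection of a regular simplex has larger mean width than a $d$-face.

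## 1. Introduction

Sufficient dimension reduction seeks a matrix $B\in\mathbb R^{p\times d}$ such that the response $y$ and the covariates $\mathbf x\in\mathbb R^p$ satisfy
$$y\perp\!\!\!\perp \mathbf x\mid B^T\mathbf x. \tag{1.1}$$
Sliced inverse regression (SIR) [1] and Lasso-SIR [2] estimate the span of $B$ from the leading eigenvectors of a kernel matrix. In a data stream the slices cannot be rebalanced. Following Cai, Li and Zhu [3], the online sparse method of Cheng, Cui and Xu [4] therefore uses a kernel $D$ that does not divide by the slice probabilities. Its $d$th eigenvalue is the eigengap available to their online principal component step, and their artificial response divides by its estimate. We ask how large this eigenvalue can be, for the most favorable response and slices.

The closest statistical result is due to Huang, Tian and Lin [5]. They bound the $d$th eigenvalue of the batch SIR kernel by $C\log d/d$ for Gaussian covariates, under a stability condition that makes $O(d)$ balanced slices adequate. The constant is not sharp, and unbalanced slices are not its subject.

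There is also a connection with geometry. For standard Gaussian covariates, $\operatorname{tr}(HD)$ is the functional in the propeller conjecture of Khot and Naor [6]. That conjecture was proved in $\mathbb R^3$ in [7], and recently in all dimensions [8, 9]. Its optimizer is planar, so it answers our question for $d=2$, but for $d\ge3$ it gives only a non-sharp bound of order $1/d$. The Gaussian cube-section inequality in [10] yields the bound $(E\max_{j\le d}|Z_j|)^2/d^2$, for independent standard normal $Z_j$. This has the right asymptotics but is not the exact value.

This article makes two contributions. First, we find the exact value and all optimizers for every $d$, for the determinant as well as the smallest eigenvalue. Second, for large $d$ we prove the stronger bound on the sum of the square roots of the eigenvalues.

The difficulty is to exclude configurations with extra, possibly very small, slices. We adapt the cell-merging idea of [6] to the determinant; determinant-maximizing partitions of finite families also appear in [11]. We combine this with a new maximal inequality for Gaussian variables of unequal variances. That inequality builds on the tilting argument in Mulgund's proof of the weak simplex conjecture [12].

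Section 2 reduces the question to partitions of the sphere. Section 3 states the results, Section 4 compares constants, and Section 5 concludes. Proofs are in the Appendix.

## 2. The Kernel Matrix of Online Sliced Inverse Regression

Let $I_1,\dots,I_H$ partition the range of $y$. The population kernel in [4] is
$$\mathbf d_h=E\big[(\mathbf x-E\mathbf x)1\{y\in I_h\}\big],\qquad D=\frac1H\sum_{h=1}^H\mathbf d_h\mathbf d_h^T.$$
We need only the usual ellipticity condition of SIR.

**(C1)** The covariance matrix $\Sigma$ of $\mathbf x$ is positive definite, and $\mathbf z=\Sigma^{-1/2}(\mathbf x-E\mathbf x)$ is spherically symmetric with $\Pr(\mathbf z=0)=0$.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $H\Sigma^{-1/2}D\Sigma^{-1/2}$. Put $\nu=\frac\pi2(E|z_1|)^2$, which equals $1$ for Gaussian covariates. Fix $1\le d\le p$ and write
$$n=d+1,\qquad m_n=E\max(Z_1,\dots,Z_n),\qquad \mu=m_n/d.$$
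Throughout, $G\sim N(0,I_d)$ and $\omega=G/|G|$.

### 2.1 Reduction to Partitions of the Sphere

A *fractional partition* is a finite family of measurable functions $f_h\ge0$ on the unit sphere of $\mathbb R^d$ with $\sum_hf_h=1$. Its moments and moment matrix are
$$M_h=E[Gf_h(\omega)],\qquad \Lambda=\sum_hM_hM_h^T.$$
We have $\sum_hM_h=0$ and, for any vectors $w_h$,
$$\sum_h\langle w_h,M_h\rangle\le E\max_h\langle w_h,G\rangle. \tag{2.1}$$

Project $\mathbf z$ onto $d$ leading eigenvectors. By (C1), the projection is $R\omega'$, with $\omega'$ uniform on the sphere and independent of $R>0$. Define
$$f_h(\omega')=E[R\,1\{y\in I_h\}\mid\omega']/ER.$$
Since $ER/E|G|=\sqrt\nu$, the projection of $\Sigma^{-1/2}\mathbf d_h$ is $\sqrt\nu M_h$. Hence $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $\nu\Lambda$.

### 2.2 The Simplex Partition

Let $u_1,\dots,u_n\in\mathbb R^d$ have Gram matrix $I-\mathbf 1\mathbf 1^T/n$. They form a centered regular simplex, with $\sum_hu_hu_h^T=I_d$ and $E\max_h\langle u_h,G\rangle=m_n$. Let $f_h$ indicate the set where $\langle u_h,\omega\rangle$ is largest.

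By symmetry, the $M_h$ are a common multiple of the $u_h$. Equality holds in (2.1) for $w_h=u_h$, so the multiple is $\mu$. Thus $\Lambda=\mu^2I_d$.

## 3. Extremal Properties

We first recall two results. The first serves only for comparison.

**Theorem 1** (propeller inequality [8, 9]). *For every finite measurable partition $(A_h)$ of $\mathbb R^d$, $\sum_h|E[G1_{A_h}(G)]|^2\le 9/(8\pi)$.*

The second is Lemma 4.1 of [12], a case of the centered inequalities of Milman, Nakamura and Tsuji; see also [13]. Its short proof is recalled in the Appendix.

**Theorem 2.** *Let $X_1,\dots,X_N$ be jointly Gaussian and individually standard normal. Let $F_h\ge0$ be bounded and log-concave, with $EF_h(X_h)>0$ and $E[X_hF_h(X_h)]=0$. Then $E\prod_hF_h(X_h)\ge\prod_hEF_h(X_h)$.*

Our main result answers the question of Section 1. It does not require model (1.1).

**Theorem 3.** *Under (C1), for every response, every finite choice of slices and every $1\le d\le p$,*
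$$\lambda_d\le(\lambda_1\cdots\lambda_d)^{1/d}\le\nu\,\frac{m_{d+1}^2}{d^2}.$$
*The second inequality is an equality if and only if, after relabeling, the slice containing $y$ is almost surely $\arg\max_{h\le d+1}v_h^T\mathbf z$, where $v_1,\dots,v_{d+1}\in\mathbb R^p$ form a centered regular simplex. In that case $\lambda_1=\dots=\lambda_d$.*

The extremal response satisfies (1.1). So the fewest slices that can reveal $d$ directions, namely $d+1$, already give the strongest possible kernel, even with the factor $1/H$ removed.

**Theorem 4.** *There is an absolute constant $d_0$ such that, for $d\ge d_0$, every finite family in $\mathbb R^d$ with $\sum_hu_hu_h^T=I_d$ satisfies*
$$E\max_h\langle u_h,G\rangle\le m_{d+1}.$$
*Consequently, under (C1), $\sum_{j\le d}\sqrt{\lambda_j}\le\sqrt\nu\,m_{d+1}$ for $d_0\le d\le p$.*

Such families are exactly the orthogonal projections of the vertices $e_1,\dots,e_H$ of a regular simplex. The expected maximum is proportional to the mean width of their convex hull. Thus, for $d\ge d_0$, the $d$-faces have the largest mean width among all $d$-dimensional projections.

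## 4. Numerical Comparison

Table 1 evaluates the two bounds on $\lambda_d$ for Gaussian covariates. The exact value is asymptotic to $2\log d/d^2$.

**Table 1.** Upper bounds on $\lambda_d$.

| $d$ | 1 | 2 | 3 | 4 | 5 | 10 | 99 |
|---|---|---|---|---|---|---|---|
| From Theorem 1: $9/(8\pi d)$ | .3581 | .1790 | .1194 | .0895 | .0716 | .0358 | .00362 |
| Exact: $m_{d+1}^2/d^2$ | .3183 | .1790 | .1177 | .0845 | .0642 | .0252 | .00064 |

The proofs use a few evaluations of elementary functions, the value $m_3=3/(2\sqrt\pi)$, and these five-decimal values from [14].

**Table 2.** Expected normal maxima.

| $n$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|
| $m_n$ | 1.02938 | 1.16296 | 1.26721 | 1.35218 | 1.42360 | 1.48501 | 1.53875 | 1.58644 |

## 5. Conclusion

The online SIR kernel has an exact signal ceiling in each structural dimension. Its trace is maximized by a planar partition, whereas its determinant and smallest eigenvalue in $d$ directions are maximized by the $d$-simplex. These are statements about the population kernel, not minimax lower bounds for estimation. We do not know whether Theorem 4 holds for every $d$.

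## Appendix

### 1. A maximal inequality for unequal variances

We use two classical facts. Marginals of log-concave functions are log-concave [16]. For a centered Gaussian vector $X$ and even log-concave $F_h\ge0$, we have $E\prod F_h(X_h)\ge\prod EF_h(X_h)$, by applying [15] to level sets.

**Proof of Theorem 2** (following [12, 13]). Normalize $EF_h(Z)=1$, where $Z\sim N(0,1)$ has density $\varphi$ and distribution function $\Phi$. Put
$$\mathcal I(F)=E\prod_hF_h(X_h),\qquad \mathcal TF_h(x)=E\Big[F_h\Big(\frac{x+Z}{\sqrt2}\Big)F_h\Big(\frac{x-Z}{\sqrt2}\Big)\Big].$$
If $X'$ is an independent copy of $X$, then $(X\pm X')/\sqrt2$ are again independent copies. Šidák's inequality, conditionally on $X$, gives $\mathcal I(F)^2\ge\mathcal I(\mathcal TF)$. Since $\mathcal T$ preserves log-concavity, $\mathcal I(F)^{2^l}\ge\mathcal I(\mathcal T^lF)$.

Now $\varphi\,\mathcal T^lF_h$ is the density of a normalized sum of $2^l$ independent centered variables with bounded density $\varphi F_h$. By the local central limit theorem it has a positive pointwise limit. Fatou's lemma gives $\liminf_l\mathcal I(\mathcal T^lF)>0$, so $\mathcal I(F)\ge1$. ∎

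For $t\in\mathbb R$ set
$$r=\varphi(t)/\Phi(t),\qquad \zeta=t+r,\qquad V=1-\zeta r.$$
Then $\zeta$ and $V$ are the mean and variance of $t-Z$ given $Z\le t$. The map $t\mapsto\zeta$ is an increasing bijection onto $(0,\infty)$, and
$$r'=-\zeta r,\qquad \zeta'=V,\qquad V'=r(\zeta^2-V).$$

We claim that
$$\zeta^2/V\ge1,\qquad \zeta^2/V\text{ and }V\text{ are nondecreasing in }t. \tag{A.1}$$
The conditional law of $(t-Z)/\zeta$ has mean one and density proportional to $e^{t\zeta x-\zeta^2x^2/2}$ on $x>0$. Compare it with the density for a smaller $t$, or with $e^{-x}$. The log ratio is a strictly concave quadratic with real roots $x_1,x_2$. Integrating $(x-x_1)(x-x_2)$ against the difference of the densities shows that the first has the smaller variance. Thus $V/\zeta^2$ is nonincreasing and at most one, and $V'\ge0$ follows.

Define $\chi$ on $(0,\infty)$ by
$$\chi(\zeta(t))=-\log\Phi(t)-r(t)^2/2.$$
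Then $\chi'(\zeta)=-r$ and $\chi(\infty)=0$, so $\chi>0$. As $t\to-\infty$ we have $V\le\zeta^2\to0$, so $\zeta r\to1$ and $\chi(0+)=\infty$.

The next lemma is the tilting argument of [12], written for a general polyhedron.

**Lemma 5.** *Let $K=\{x:\langle v_h,x\rangle\le t_h\text{ for all }h\}$, with finitely many unit vectors $v_h$. For a standard Gaussian vector $X$ and any interior point $x$ of $K$,*
$$\log\Pr(X\in K)\ge-\frac{|x|^2}2-\sum_h\chi(t_h-\langle v_h,x\rangle).$$

**Proof.** The right side tends to $-\infty$ at the boundary of $K$ and at infinity, so we may take $x$ to be its maximizer. Write $t_h-\langle v_h,x\rangle=\zeta(s_h)$ and $r_h=r(s_h)$. Stationarity gives $x=-\sum_hr_hv_h$. Translating by $x$,
$$\Pr(X\in K)=e^{-|x|^2/2}E\prod_hF_h(\langle v_h,X\rangle),\qquad F_h(u)=e^{r_hu}1\{u\le\zeta(s_h)\}.$$
Completing the square gives $EF_h(Z)=e^{-\chi(\zeta(s_h))}$ and $E[ZF_h(Z)]=0$. Apply Theorem 2. ∎

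For $n\ge2$ define
$$g(\sigma)=\int_{\mathbb R}\Phi(t)^n\chi(\zeta(t)/\sigma)\,dt,\qquad a_n=\frac{2(n-1)g(1)}{m_n}.$$

**Lemma 6.** *For any finite family $w_h\in\mathbb R^d$,*
$$E\max_h\langle w_h,G\rangle\le m_n+\frac{a_nm_n}{2(n-1)}\Big[\sum_h\Big(|w_h|^2+\frac1n\Big)^{1/a_n}-n\Big]. \tag{A.2}$$
*The sequence $a_n$ is nonincreasing, $a_n\sim1/\log n$, and*
$$a_6<0.58,\qquad a_7<5/9,\qquad a_{10}<1/2.$$

**Proof.** *Step 1: a separable bound.* Let $Y_h=\langle w_h,G\rangle+Z/\sqrt n$, with $Z$ independent of $G$, and let $\sigma_h^2=|w_h|^2+1/n$. Apply Lemma 5 to $\{\max Y_h\le t\}$ at the point $(0,-\sqrt n\,r(t))$:
$$\Pr(\max_h Y_h\le t)\ge\Phi(t)^n\exp\Big(n\chi(\zeta)-\sum_h\chi(\zeta/\sigma_h)\Big).$$
We have $E\max Y_h-m_n=\int[\Phi^n-\Pr(\max Y_h\le t)]\,dt$. Using $e^x\ge1+x$ gives
$$E\max_h\langle w_h,G\rangle\le m_n+\sum_hg(\sigma_h)-ng(1). \tag{A.3}$$

*Step 2: $g(e^v)$ is log-concave in $v$.* Use the variable $u=\log\zeta(t)$, and set
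$$Q(u)=\zeta r,\qquad W(u)=\int_{-\infty}^t\Phi^n.$$
Then $\chi(e^u)=\int_u^\infty Q$, and Fubini's theorem gives $g(e^v)=\int Q(u-v)W(u)\,du$. By Prékopa's theorem it suffices to show that $Q$ and $W$ are log-concave.

For $Q$, the derivative $(\log Q)'=1-\zeta^2/V$ is nonincreasing by (A.1). For $W$,
$$W'=\frac{\Phi^n\zeta}V,\qquad \frac{W''}{W'}=1+\Big(\frac1V-1\Big)\Big(n+1-\frac{\zeta^2}V\Big).$$
On the initial half-line where $\zeta^2/V\le n+1$, the last ratio is nonincreasing by (A.1). There,
$$W'(u)\ge\int_{-\infty}^uW''\ge\frac{W''(u)}{W'(u)}W(u).$$
Elsewhere $W''/W'\le1\le W'/W$, because $W\le\Phi^{n-1}\int_{-\infty}^t\Phi=\Phi^n\zeta\le W'$. Hence $WW''\le W'^2$ everywhere.

*Step 3: the constants.* Integration by parts gives
$$\int\Phi^nr^2=\frac{m_n}{n(n-1)},\qquad g'(1)=\int\Phi^n\zeta r=\frac{m_n}{n-1}.$$
The tangent bound from Step 2 is therefore $g(\sigma)\le g(1)\sigma^{2/a_n}$. With (A.3), this proves (A.2).

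The ratio $\chi/(\zeta r)=\int_0^\infty Q(u+v)/Q(u)\,dv$ is nonincreasing in $t$. Its average under the weight $\Phi^n\zeta r$ is $a_n/2$. Multiplying the weight by the increasing function $\Phi$ cannot raise this average, so $a_{n+1}\le a_n$.

Next,
$$g(1)=\int\Phi^n\log(1/\Phi)-\frac{m_n}{2n(n-1)}.$$
Since $\log(1/x)\le(x^{-1}-x)/2$ on $(0,1]$,
$$a_n\le\frac{(n-1)(m_{n+1}-m_{n-1})}{m_n}-\frac1n.$$
Table 2 now gives the three numerical bounds.

Finally, substituting $\Phi=e^{-x}$ turns the last integral into $\int_0^\infty e^{-nx}(x/r)\,dx$. As $r/x\sim\sqrt{2\log(1/x)}$ for $x\to0$, this is asymptotic to $1/(n\sqrt{2\log n})$. Together with $m_n\sim\sqrt{2\log n}$, this gives $a_n\sim1/\log n$. ∎

### 2. The structure of a maximizing partition

Fix $H\ge n$; smaller families can be padded with zero functions. By weak-* compactness, some fractional partition with $H$ members maximizes $\det\Lambda$. By Section 2.2, every maximizer satisfies
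$$\det\Lambda\ge\mu^{2d}. \tag{A.4}$$

Take any maximizer, and absorb all members with zero moment into another member. This leaves $N\ge n$ nonzero moments. Define
$$u_h=\Lambda^{-1/2}M_h,\qquad P_{hk}=\langle u_h,u_k\rangle,\qquad c_h=P_{hh}.$$
Then $P$ is an orthogonal projection of rank $d$ with $P\mathbf 1=0$. In particular, $\sum c_h=d$ and $0<c_h\le1-1/N$.

Jensen's inequality gives $u_h^T(\log\Lambda)u_h\le c_h\log(|M_h|^2/c_h)$. Summing,
$$\log\det(\Lambda/\mu^2)\le\sum_hc_h\log\frac{|M_h|^2}{\mu^2c_h}. \tag{A.5}$$

**Lemma 7.** *Every $c_h$ is at least $c_*=4/(n^2+n+2)$. If $N>n\ge4$, then also $\sum_hc_h^2<d^2/n$.*

**Proof.** Merging members $h$ and $k$ multiplies the determinant by
$$\det(I+u_hu_k^T+u_ku_h^T)=(1+P_{hk})^2-c_hc_k,$$
which must be at most one. Together with $P_{hk}^2\le c_hc_k$, this gives
$$2P_{hk}^++P_{hk}^2\le c_hc_k\qquad(h\ne k). \tag{A.6}$$

Fix $h$, and write $c=c_h$ and $s=\sum_{k\ne h}P_{hk}^+$. The off-diagonal entries of row $h$ sum to $-c$, and their squares sum to $c-c^2$. Summing (A.6) gives $s\le c(d-1)/2$. Each positive entry is at most $c/2$, and the negative entries have total absolute value $c+s$. Hence
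$$c-c^2\le\frac{cs}2+(c+s)^2\le c^2\,\frac{d-1+(d+1)^2}4,$$
which says that $c\ge c_*$.

For the second claim we show that $\Delta=\sum_hc_h(1-c_h)$ exceeds $d/n$. Let $S$ index the $n$ largest $c_h$, and let $T$ index the rest. Put $\tau=\sum_Tc_h>0$ and $\gamma=\max_Tc_h$. Since $\sum_S(1-c_h)=1+\tau$,
$$\Delta\ge\gamma(1+\tau)+(1-\gamma)\tau=\gamma+\tau.$$
We may therefore assume $\gamma+\tau\le d/n$.

With sums over ordered pairs, $P^2=P$ and $P\mathbf 1=0$ give
$$\Delta=\sum_{h\ne k\in S}P_{hk}^2+2\sum_Tc_h(1-c_h)-\sum_{h\ne k\in T}P_{hk}^2,$$
$$\sum_{h\ne k\in S}P_{hk}=2\tau-d+\sum_{h\ne k\in T}P_{hk}.$$
On $S$, use $P_{hk}^2\ge-2P_{hk}/n-1/n^2$. On $T$, use $2P_{hk}/n+P_{hk}^2\le c_hc_k$, which follows from (A.6). We obtain
$$\Delta\ge\frac dn+\Big(2-\frac4n\Big)\tau-\tau^2-\sum_Tc_h^2\ge\frac dn+\tau\Big(2-\frac4n-\tau-\gamma\Big).$$
The last bracket is at least $1-3/n>0$. ∎

### 3. Proof of Theorem 3

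We show that $N>n$ is impossible, and then treat $N=n$. For $d=1$, Lemma 7 gives $c_h\ge1/2$, so $N=2$.

**The case $d\ge5$.** Put $a=a_n$, $\theta=d/n$ and $b_*=4/(n^2+1)$. Note that $a<\theta$ and $b_*\le c_*/\theta$. For $q>0$ with $nq^a>1$, define
$$\rho(q)=\frac{nq^a-1}{n-1},\qquad J_a(b,q)=a(q-b)+\theta b\log\frac b{\rho(q)}+(\theta-a)b(1-b).$$

**Lemma 8.** *If $n\ge6$ and $b\ge b_*$, then $J_a(b,q)\le0$ for some such $q$.*

**Proof.** We have $J_a(b,b)=-\theta b\,\psi_a(b)$, where
$$\psi_a(b)=\log\frac{nb^a-1}{(n-1)b}-\Big(1-\frac a\theta\Big)(1-b).$$
Both $\psi_a$ and $\psi_a'$ vanish at $1$. The function
$$b\psi_a'(b)=a-1+\frac a{nb^a-1}+\Big(1-\frac a\theta\Big)b$$
is convex, because $nb^a-1$ is positive and concave.

Suppose $\psi_a(b_1)>0$ for some $b_1<1$. Then $\psi_a'$ is negative somewhere in $(b_1,1)$. By convexity, $\psi_a$ first increases (possibly on an empty interval), then decreases until $b=1$, and then increases. Thus $\psi_a\ge0$ on $[b_1,\infty)$, and $q=b$ works there.

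For $q\le1$ we also have
$$\partial_aJ_a\ge q-b\log q-2b+b^2\ge b(b-1-\log b)\ge0.$$
So any check with $q\le1$ may use an upper bound for $a_n$ from Lemma 6.

- For $n\ge10$, take $b_1=4/(n+1)^2\le b_*$. Then $\psi_{1/2}(b_1)\ge\log\frac{n+1}4-1>0$.
- For $n=7,8,9$, the values $\psi_{5/9}(b_*)$ exceed $0.08$, $0.14$ and $0.19$, respectively.
- For $n=6$, both $J_{0.58}(1/6,1/6)$ and $J_{0.58}(4/37,1/6)$ are below $-0.006$. The first value covers $b\ge1/6$. Since $\partial_b^2J_a=\theta/b-2(\theta-a)>0$ for $b\le1/2$, the choice $q=1/6$ covers $4/37\le b\le1/6$. ∎

Suppose $N>n$. Let $b_h=c_h/\theta$, so that $\sum b_h=n$. Choose $q_h$ by Lemma 8, and set
$$w_h=\sqrt{\theta\rho(q_h)}\,M_h/|M_h|.$$
Then $|w_h|^2+1/n=q_h^a$. By (A.5), the inequality $\log x\le x-1$, (2.1) and (A.2),
$$\begin{aligned}
\log\det(\Lambda/\mu^2)
&\le\sum_hc_h\Big[2\log\frac{\langle w_h,M_h\rangle}{\mu c_h}+\log\frac{b_h}{\rho(q_h)}\Big]\\
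&\le\frac2\mu E\max_h\langle w_h,G\rangle-2d+\theta\sum_hb_h\log\frac{b_h}{\rho(q_h)}\\
&\le\sum_hJ_a(b_h,q_h)-(\theta-a)\sum_hb_h(1-b_h).
\end{aligned}$$
By Lemma 7, $\sum b_h(1-b_h)=\theta^{-2}(d^2/n-\sum c_h^2)>0$. The right side is therefore negative, contradicting (A.4).

**The cases $d=2,3,4$.** Let $\alpha(t)=\Pr(\omega_1>t)$ and $A(t)=E[\omega_1 1\{\omega_1>t\}]$. Among functions $0\le f\le1$ of given mean, a spherical cap maximizes the moment in a given direction. So if $Ef_h=\alpha(t_h)$, then $|M_h|\le E|G|\,A(t_h)$.

The derivative of $\log A$ with respect to $\log\alpha$ is $t/E[\omega_1\mid\omega_1>t]$. It is nonpositive for $t\le0$ and increasing on $(0,1)$. Indeed, for $d=2$ it equals $\phi\cot\phi$ at $t=\cos\phi$. For $d=3,4$ the density of $\omega_1$ is log-concave, so $E[\omega_1-t\mid\omega_1>t]$ decreases. Taking the tangent at $t=1/2$,
$$A(t)\le A_0\big(\alpha(t)/\alpha_0\big)^\kappa,\qquad A_0=A(\tfrac12),\quad\alpha_0=\alpha(\tfrac12),\quad\kappa=\frac{\alpha_0}{2A_0}.$$

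Put $\eta(c)=-c\log c$ and $\mathcal E=\sum_h\eta(c_h)$. Since $\sum Ef_h=1$, Gibbs' inequality gives $\sum c_h\log Ef_h\le\sum c_h\log(c_h/d)$. Thus (A.5) implies
$$\log\det(\Lambda/\mu^2)\le(2\kappa-1)(\mathcal E_d-\mathcal E),\qquad \mathcal E_d=\frac{2d}{2\kappa-1}\log\frac{A_0E|G|}{\mu(d\alpha_0)^\kappa}.$$
The constants are as follows.

| $d$ | $E\lvert G\rvert$ | $\alpha_0$ | $A_0$ | $\kappa$ | $\mathcal E_d$ |
|---|---|---|---|---|---|
| 2 | $\sqrt{\pi/2}$ | $1/3$ | $\sqrt3/(2\pi)$ | $\approx0.6046$ | $<0.82$ |
| 3 | $2\sqrt{2/\pi}$ | $1/4$ | $3/16$ | $2/3$ | $<0.99$ |
| 4 | $3\sqrt{2\pi}/4$ | $1/3-\sqrt3/(4\pi)$ | $\sqrt3/(4\pi)$ | $\approx0.7092$ | $<1.14$ |

It remains to show that $\mathcal E>\mathcal E_d$ when $N>n$. Bound the concave function $\eta$ below by its chord on $[c_*,1-1/N]$, and use $c(1-c)\le\eta(c)\le1-c$ at the right endpoint. This gives
$$\mathcal E\ge1-\frac1N+(N-n)\frac{\eta(c_*)-1/N}{1-c_*-1/N}.$$
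The right side increases with $N$, because $1/4<\eta(c_*)<1-c_*$. At $(d,N)=(2,4),(3,6),(4,7)$ it exceeds $0.98$, $1.27$ and $1.17$, respectively.

Only $(d,N)=(3,5)$ and $(4,6)$ remain. The concave function $\mathcal E$ is minimized at a vertex of $\{c\in[c_*,1-1/N]^N:\sum c_h=d\}$. Up to order, these vertices are
$$\Big(\tfrac45,\tfrac45,\tfrac45,\tfrac{23}{55},\tfrac2{11}\Big)\qquad\text{and}\qquad\Big(\tfrac56,\tfrac56,\tfrac56,\tfrac56,\tfrac{13}{24},\tfrac18\Big).$$
Both have $\mathcal E>1.19$. So $N>n$ again contradicts (A.4).

**The case $N=n$.** Now $P=I-\mathbf 1\mathbf 1^T/n$, so the $u_h$ form a centered regular simplex. By the arithmetic–geometric mean inequality and (2.1),
$$d(\det\Lambda)^{1/(2d)}\le\operatorname{tr}\Lambda^{1/2}=\sum_h\langle u_h,M_h\rangle\le m_n.$$
Hence the maximum determinant is $\mu^{2d}$, and equality holds throughout.

Equality in (2.1) forces $f_h$ to be, almost everywhere, the indicator of the set where $\langle u_h,\omega\rangle$ is largest. On that set $\langle u_h,\omega\rangle>0$, so every absorbed member with zero moment vanishes almost everywhere. The maximizers are thus exactly the simplex partitions. Since $R>0$, Sections 2.1 and 2.2 translate this into Theorem 3. ∎

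### 4. Proof of Theorem 4

Let $n$ be large. By Lemma 6, $k=1/a_n\sim\log n$, and the coefficient $g(1)$ in (A.2) is at least $n^{-2}$.

Suppose that $\sum u_hu_h^T=I_d$ and $E\max\langle u_h,G\rangle>m_n$. Adding a zero vector if necessary, we may assume there are at least $n$ vectors. Write $c_h=|u_h|^2$. Let $S$ index the $n$ longest vectors together with all those having $c_h>1/100$. Then $n\le N:=|S|\le100n$. Put
$$\bar u=\frac1N\sum_Su_h,\qquad \xi=N|\bar u|^2\le1,\qquad \tau=\sum_{h\notin S}c_h.$$

For $h\in S$ let $s_h=|u_h-\bar u|^2+1/N$. The matrix with columns $u_h$ is a contraction, so $s_h\le1$. Also $\sum_Ss_h=n-\tau-\xi$. If $N>n$, every $h\in S$ has $c_h>1/100$, and so $s_h\ge1/200$. Hence, whether $N=n$ or $N>n$,
$$\sum_Ss_h^k\le\sum_Ss_h^2\le n-\tau-\xi-\frac{N-n}{200}.$$
Replacing $1/N$ by $1/n$ in $s_h$ raises the left side by at most $2k(N-n)/n$. For large $n$, therefore,
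$$\sum_S\big(|u_h-\bar u|^2+1/n\big)^k\le n-\tau-\xi. \tag{A.7}$$
Translation does not change the expected maximum. So (A.2) gives $E\max_{h\in S}\langle u_h,G\rangle\le m_n$.

For $h\notin S$ with $c_h\ge n^{-12}$,
$$\big(|u_h-\bar u|^2+1/n\big)^k\le(2c_h+3/n)^k\le c_h/2.$$
Replace the remaining vectors outside $S$, if any, by a single zero vector. This changes the expected maximum by at most $n^{-6}E|G|\le n^{-5}$. The zero vector contributes at most $(2/n)^k\le n^{-3}$ to the sum in (A.2). Thus (A.2) and (A.7) give
$$0<g(1)\big(n^{-3}-\tau/2-\xi\big)+n^{-5},$$
and so $\tau+\xi<4n^{-3}$.

It follows that
$$\sum_S(u_h-\bar u)(u_h-\bar u)^T\succeq(1-\tau-\xi)I\succeq I/4.$$
For a unit vector $v$, the numbers $\langle u_h-\bar u,v\rangle$, $h\in S$, sum to zero and have total absolute value at least $1/2$. Their maximum is therefore at least $1/(4N)\ge1/(400n)$.

Every $h\notin S$, however, has $|u_h-\bar u|\le\sqrt\tau+\sqrt\xi\le4n^{-3/2}$. For large $n$ these vectors never attain the maximum. The expected maximum over all $h$ then equals that over $S$, which is at most $m_n$. This is a contradiction.

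Finally, take any fractional partition, padded to at least $d$ members. The singular value decomposition supplies vectors $u_h$ with $\sum u_hu_h^T=I_d$ and $\operatorname{tr}\Lambda^{1/2}=\sum\langle u_h,M_h\rangle$. By (2.1), $\operatorname{tr}\Lambda^{1/2}\le m_n$, and Section 2.1 gives the eigenvalue bound. ∎
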